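\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\def\Ab{\mathbf{A}}
\def\Db{\mathbf{D}}
\def\Ib{\mathbf{I}}
\def\Kb{\mathbf{K}}
\def\Mb{\mathbf{M}}
\def\Pb{\mathbf{P}}
\def\Ub{\mathbf{U}}
\def\Vb{\mathbf{V}}
\def\Yb{\mathbf{Y}}
\def\eb{\mathbf{e}}
\def\nb{\mathbf{n}}
\def\ub{\mathbf{u}}
\def\xb{\mathbf{x}}
\def\zb{\mathbf{z}}
\def\zero{\mathbf{0}}
\def\Del{\boldsymbol{\Delta}}
\def\Sig{\boldsymbol{\Sigma}}
\def\Om{\boldsymbol{\Omega}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{A short proof of the Wishart approximation of $M$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Dra\v{s}kovi\'{c} and Pascal on robust $M$-estimators of scatter. For Complex Elliptically Symmetric (CES) data, the theorem describes the limiting distribution of the difference between an $M$-estimator and the Sample Covariance Matrix (SCM) of the unobserved Gaussian cores of the data. Its original derivation rests on the asymptotic theory of real $M$-estimators and on the transfer of that theory to the complex case. We replace both by one inequality, which expresses that the fixed-point map respects the order of Hermitian matrices. It traps the estimator between two explicit matrices, and so gives consistency, the rate of convergence and a linear expansion at once. The limiting covariance is then that of a single random matrix. No earlier result on $M$-estimators is used. The weight function need not be differentiable everywhere, so Huber's $M$-estimator is covered as well.
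\end{abstract}

\section{Introduction}

Adaptive filters, detectors and classifiers all require an estimate of the scatter matrix of the data. For Gaussian observations one uses the sample covariance matrix (SCM), which is explicit and Wishart distributed. Heavy-tailed observations are better modeled by Complex Elliptically Symmetric (CES) distributions \cite{ollila}, and the SCM is then replaced by a robust $M$-estimator. The latter is only known as the solution of a fixed-point equation, which is the obstacle to its analysis.

$M$-estimators go back to Huber \cite{huber64}. Maronna \cite{maronna} defined them for real scatter matrices and proved existence and uniqueness, and then consistency and asymptotic normality by means of the general theory of \cite{huber67}. Tyler \cite{tyler} computed the asymptotic covariance. The complex version appears in \cite{ollila} and in \cite{mahot}, where it is proved by comparison with two auxiliary real estimators in twice the dimension. D\"umbgen, Pauly and Schweizer \cite{dps} gave a self-contained treatment of the real case, including a linear expansion, based on the convexity and coercivity of a likelihood-type criterion. Recent work still proceeds in stages, first confining the estimator to a compact set, then proving consistency, and finally normality \cite{ayadi}.

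Dra\v{s}kovi\'{c} and Pascal \cite{dp} proposed to center the $M$-estimator at a Wishart matrix, namely the SCM of the Gaussian cores of the observations. Their main result \cite[Theorem III.1]{dp} is the limiting distribution of the difference, which was later applied to principal component analysis \cite{pca}. Their proof splits the covariance into three terms. The term of the $M$-estimator is imported from \cite{ollila,mahot}, and the cross term comes from an extension of Maronna's covariance formula to a pair of estimators.

The present paper proves this theorem from first principles. First, we obtain the linear expansion of the estimator by evaluating the fixed-point map at two explicit matrices, without knowing beforehand that the estimator is consistent or even bounded. Second, we subtract the SCM sample by sample, so that a single application of the central limit theorem concludes. Third, the proof applies to Huber's $M$-estimator, which is studied in \cite{dp} only by simulation because its weight function has a corner.

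Several ingredients are borrowed. Locating the root of a monotone estimating equation through its sign at nearby points is Huber's argument for a scalar location \cite{huber64}, and a similar shortcut is known for convex criteria \cite{hp}. Comparing two matrices through their extreme relative eigenvalue is classical in uniqueness proofs \cite{maronna}. The two order properties that we use are, in non-strict form, those of Yates' interference functions \cite{yates}. They served in \cite{cps,rkn} to construct and control the weights of Maronna's estimator in high dimension. The form of the linear term, which is the influence function, is also known \cite{hampel}. What we have not found in the literature is the use of the matrix order at the scale of the fluctuations, to prove the linear expansion itself.

Section \ref{sec:problem} sets out the model and the assumptions. Section \ref{sec:main} states the theorem, outlines its proof, works out particular cases and compares the argument with earlier ones. Section \ref{sec:conclu} concludes. Complete proofs are in the appendices.

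\textit{Notations} - The superscripts $^T$, $^*$ and $^H$ denote transposition, conjugation and conjugate transposition. We write $\otimes$ for the Kronecker product, $\vect$ for column stacking and $\Kb$ for the commutation matrix, so that $\Kb\vect(\Ab)=\vect(\Ab^T)$. For Hermitian matrices, $\Ub\preceq\Vb$ (resp.\ $\Ub\prec\Vb$) means that $\Vb-\Ub$ is positive semidefinite (resp.\ definite). The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix or linear map. $\mathbb{C}N(\zero,\Sig,\Om)$ is the possibly degenerate complex Gaussian law with covariance $\Sig$ and pseudo-covariance $\Om$, the latter being omitted when it is zero. The symbols $o_P$, $O_P$ and $\overset{d}{\to}$ refer to the limit in which the sample size $K$ grows and the dimension $m$ is fixed.

\section{Problem formulation}
\label{sec:problem}

\subsection{Gaussian-core representation}

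Let $\nb\sim\mathbb{C}N(\zero,\Ib)$ in $\mathbb{C}^m$, and put $t_2=\|\nb\|^2$ and $\ub=\nb/\|\nb\|$. Then $\ub$ is uniform on the unit sphere and independent of $t_2$, which is Gamma distributed with $E[t_2]=m$ and $E[t_2^2]=m(m+1)$. Let $\Mb=\Ab\Ab^H$ with $\Ab$ invertible. A centered CES vector $\zb$ with scatter matrix $\Mb$ and its Gaussian core $\xb$ are
\begin{equation}
\label{model}
\zb=\sqrt{t_1}\,\Ab\ub,\qquad \xb=\Ab\nb=\sqrt{t_2}\,\Ab\ub,
\end{equation}
where $t_1\ge0$ is the modular variate. We assume only that
\begin{equation}
\label{indep}
(t_1,t_2)\ \text{is independent of}\ \ub .
\end{equation}
This includes both couplings used in \cite{dp}: $t_1$ independent of $\nb$, and the compound-Gaussian model $t_1=\tau t_2$ with a texture $\tau$ independent of $\nb$.

The sample consists of $K$ independent copies of $(t_1,\nb)$. A subscript $k$ on any quantity means that it is computed from the $k$th copy. The SCM of the cores is the Wishart matrix
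\begin{equation*}
\widehat\Mb_{SCM}=\frac1K\sum_{k=1}^K\xb_k\xb_k^H .
\end{equation*}

We need two moments of $\ub$. Dividing the Gaussian moments $E[n_in_j^*]=\delta_{ij}$ and $E[n_in_j^*n_p^*n_q]=\delta_{ij}\delta_{pq}+\delta_{ip}\delta_{jq}$ by $E[t_2]$ and $E[t_2^2]$ gives
\begin{equation}
\label{moments}
E[\ub\ub^H]=\frac{\Ib}{m},\quad
E[u_iu_j^*u_p^*u_q]=\frac{\delta_{ij}\delta_{pq}+\delta_{ip}\delta_{jq}}{m(m+1)} .
\end{equation}

\subsection{$M$-estimators}

Given a weight function $\varphi$, an $M$-estimator is a solution $\widehat\Mb\succ\zero$ of
\begin{equation}
\label{mest}
\widehat\Mb=\frac1K\sum_{k=1}^K\varphi\big(\zb_k^H\widehat\Mb^{-1}\zb_k\big)\,\zb_k\zb_k^H .
\end{equation}
Put $\psi(t)=t\varphi(t)$, let $\sigma>0$ solve
\begin{equation}
\label{sig}
E[\psi(\sigma t_1)]=m,
\end{equation}
and define
\begin{equation}
\label{abc}
\begin{gathered}
a=E[\psi^2(\sigma t_1)],\qquad b=E[\psi(\sigma t_1)t_2],\\
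c=E[\psi'(\sigma t_1)\sigma t_1]+m^2 .
\end{gathered}
\end{equation}
Our assumptions are the following.
\begin{itemize}
\item[(A1)] On $[0,\infty)$, $\varphi$ is continuous, nonnegative and nonincreasing, and $\psi$ is nondecreasing.
\item[(A2)] $a<\infty$, the derivative $\psi'(\sigma t_1)$ exists almost surely (a.s.), and $c\ne m^2$.
\end{itemize}
Assumption (A1) is a part of Maronna's conditions (see \cite[Section II-C]{mahot}), which are assumed in \cite{dp}. Assumption (A2) says only that the constants in the theorem below are defined. Under Maronna's conditions $\psi$ is bounded, so $a<\infty$. When $\zb$ has a density, $\psi'(\sigma t_1)$ exists a.s.\ because a monotone function is differentiable almost everywhere. Since $\psi'\ge0$, (A2) implies $c>m^2$.

\section{Main contribution}
\label{sec:main}

\subsection{$M$-estimators}

The following statement contains \cite[Theorem III.1]{dp}.

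\begin{Thm}
\label{thm}
Assume Eqs.~\eqref{model}, \eqref{indep} and \eqref{sig}, together with (A1) and (A2). Then Eq.~\eqref{mest} has a solution with probability tending to one, and any measurable choice $\widehat\Mb$ of a solution satisfies
\begin{equation*}
\sqrt K\vect\big(\sigma\widehat\Mb-\widehat\Mb_{SCM}\big)\overset{d}{\to}\mathbb{C}N(\zero,\Sig,\Om),
\end{equation*}
where
\begin{equation}
\label{result}
\begin{aligned}
\Sig&=\sigma_1\Mb^T\otimes\Mb+\sigma_2\vect(\Mb)\vect(\Mb)^H,\\
\Om&=\sigma_1(\Mb^T\otimes\Mb)\Kb+\sigma_2\vect(\Mb)\vect(\Mb)^T,
\end{aligned}
\end{equation}
and
\begin{equation}
\label{coef}
\begin{aligned}
\sigma_1&=\frac{am(m+1)+c(c-2b)}{c^2},\\
\sigma_2&=\frac{a-m^2}{(c-m^2)^2}-\frac{a(m+1)}{c^2}+\frac{2m(c-b)}{c(c-m^2)} .
\end{aligned}
\end{equation}
\end{Thm}

\begin{remark}
The coupling between the data and their cores enters only through $b$. If $t_1$ is independent of $\nb$, then $b=m^2$. In the compound-Gaussian model $b=c$, as shown in Corollary \ref{cor}.
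\end{remark}

\begin{IEEEproof}[Proof sketch]
After whitening, Eq.~\eqref{mest} reads $\widehat\Vb=F(\widehat\Vb)$. By (A1), $\Ub\preceq\lambda\Vb$ implies $F(\Ub)\preceq\lambda F(\Vb)$ for every $\lambda\ge1$. Hence a matrix that $F$ strictly increases lies below every fixed point, and a matrix that $F$ strictly decreases lies above. Let $\Ib+\overline\Yb$ solve the equation linearized at $\Ib$. For each $\varepsilon>0$, with probability tending to one, $F$ increases the lower of the two matrices $\Ib+\overline\Yb\pm\varepsilon\Ib/\sqrt K$ and decreases the upper one. Thus $\widehat\Vb=\Ib+\overline\Yb+o_P(K^{-1/2})$. Both $\overline\Yb$ and the SCM are sample means, and the central limit theorem applies to their difference. The complete proof is in Appendix \ref{app-1}.
\end{IEEEproof}

\subsection{Particular cases}

Let $G_j$ be the probability that a Gamma variable with shape $j$ and unit scale is at most $p^2$, where $p>0$. Huber's weight function is $\varphi(t)=\beta^{-1}\min(1,p^2/t)$, with $\beta=G_{m+1}+p^2(1-G_m)/m$. Student's weight function is $\varphi(t)=\mu/(t+\nu/2)$, with $\nu>0$ and $\mu=m+\nu/2$.

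\begin{corollary}
\label{cor}
In Theorem \ref{thm}, suppose that $\zb=\sqrt\tau\,\xb$ with $\tau$ independent of $\nb$. Then $b=c$. In particular:
\begin{enumerate}
\item For Student's $M$-estimator and $t$-distributed data, that is, for $\tau$ inverse Gamma with parameters $(\nu/2,\nu/2)$, one has $\sigma=1$ and
\begin{equation*}
\sigma_1=\frac1\mu,\qquad \sigma_2=\frac{2(\mu+1)}{\nu\mu}.
\end{equation*}
\item For Huber's $M$-estimator and Gaussian data ($\tau=1$), one has $\sigma=1$, and Eq.~\eqref{coef} holds with
\begin{gather*}
a=\beta^{-2}\big[m(m+1)G_{m+2}+p^4(1-G_m)\big],\\
b=c=m^2+mG_{m+1}/\beta .
\end{gather*}
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The computations are in Appendix \ref{app-2}.
\end{IEEEproof}

The first item is \cite[Corollary III.1]{dp}, where $b$ is evaluated through incomplete Gamma functions and exponential integrals. Here it follows from one integration by parts.

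\subsection{Discussion}

\begin{enumerate}
\item The usual proofs expand the estimating equation at the unknown estimator. They must therefore show first that it is close to its limit, which is the purpose of the compactness and consistency arguments in \cite{maronna,ayadi} and of the coercivity and continuity results in \cite{dps}. Here the equation is expanded only at two matrices that are close to $\Ib$ by construction, so these stages disappear.

\item The same inequality, Eq.~\eqref{order}, gives both the comparison of matrices and the bound that dominates the remainder. This is why no continuity of $\psi'$ is needed. The only limit theorems used are dominated convergence, the law of large numbers, the central limit theorem and Slutsky's lemma.

\item The limiting laws of $\widehat\Mb$ and $\widehat\Mb_{SCM}$ do not by themselves determine that of their difference, so the three-term decomposition of \cite{dp} relies on joint asymptotic normality. Subtracting before taking the limit settles this point. We also work with Hermitian matrices throughout, and inverting the linearized equation amounts to dividing by two scalars.

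\item The method needs $\varphi$ to be nonincreasing, as in Maronna's conditions. It does not replace the theory of \cite{dps}, which allows other weights and non-elliptical data. Tyler's estimator has $c=m^2$ and falls outside Theorem \ref{thm}, here as in \cite{dp}, where it is the subject of a separate statement.
\end{enumerate}

\section{Conclusions}
\label{sec:conclu}

We have derived the limiting distribution of the difference between an $M$-estimator and the SCM of its Gaussian cores from the monotonicity of $\varphi$ and $\psi$ and from the fourth moments of the uniform law on the sphere. The proof needs no preliminary theory of existence, uniqueness or consistency. It holds for every coupling of the two radial variables that satisfies Eq.~\eqref{indep}, and it includes Huber's $M$-estimator.

\appendices

\section{Proof of Theorem \ref{thm}}
\label{app-1}

Put $s=\sigma t_1$ and, for $\Vb\succ\zero$,
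\begin{equation*}
f(\Vb)=s\,\varphi\big(s\,\ub^H\Vb^{-1}\ub\big)\,\ub\ub^H,\qquad F=\frac1K\sum_{k=1}^Kf_k .
\end{equation*}
In terms of $\widehat\Vb=\sigma\Ab^{-1}\widehat\Mb\Ab^{-H}$, Eq.~\eqref{mest} is $\widehat\Vb=F(\widehat\Vb)$.

\subsection{Comparison}

For $\Ub,\Vb\succ\zero$ and $\lambda\ge1$,
\begin{equation}
\label{order}
\Ub\preceq\lambda\Vb\quad\Longrightarrow\quad f(\Ub)\preceq\lambda f(\Vb).
\end{equation}
Indeed, with $t=s\,\ub^H\Vb^{-1}\ub$ one has $s\,\ub^H\Ub^{-1}\ub\ge t/\lambda$, and the monotonicity of $\varphi$ and then of $\psi$ gives
\begin{equation*}
\varphi(s\,\ub^H\Ub^{-1}\ub)\le\varphi(t/\lambda)\le\lambda\varphi(t).
\end{equation*}
By averaging, $F$ also satisfies Eq.~\eqref{order}. It follows that
\begin{equation}
\label{compare}
\left.\begin{array}{c}
\Ub\preceq F(\Ub),\quad F(\Vb)\preceq\Vb,\\
\text{one of the two strictly}
\end{array}\right\}\ \Longrightarrow\ \Ub\prec\Vb .
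\end{equation}
To see this, let $\lambda$ be the smallest number with $\Ub\preceq\lambda\Vb$. If $\lambda\ge1$, the chain $\Ub\preceq F(\Ub)\preceq\lambda F(\Vb)\preceq\lambda\Vb$ gives $\Ub\prec\lambda\Vb$, which contradicts minimality. So $\lambda<1$.

\subsection{Linearization at the identity}

Let $\Del$ be Hermitian with $h=\|\Del\|<1$. Since $(1-h)\Ib\preceq\Ib+\Del\preceq(1+h)\Ib$, Eq.~\eqref{order} with $\lambda=(1-h)^{-1}$ and $\lambda=1+h$ gives $(1-h)f(\Ib)\preceq f(\Ib+\Del)\preceq(1+h)f(\Ib)$. As $f(\Ib)=\psi(s)\ub\ub^H$, this yields
\begin{equation}
\label{lip}
\|f(\Ib+\Del)-f(\Ib)\|\le\psi(s)\|\Del\| .
\end{equation}
By (A2) and the chain rule, $f$ is a.s.\ differentiable at $\Ib$, with derivative
\begin{equation*}
\dot f(\Del)=\big[\psi(s)-s\psi'(s)\big](\ub^H\Del\ub)\,\ub\ub^H .
\end{equation*}
(The bracket equals $-s^2\varphi'(s)$ if $s>0$, and $f$ vanishes identically if $s=0$.) Eq.~\eqref{lip} gives $\|\dot f\|\le\psi(s)$. Hence, for $\delta<1$, the remainder
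\begin{equation*}
r(\delta)=\sup_{0<\|\Del\|\le\delta}\frac{\|f(\Ib+\Del)-f(\Ib)-\dot f(\Del)\|}{\|\Del\|}
\end{equation*}
is at most $2\psi(s)$, and it tends to $0$ a.s.\ as $\delta\to0$. By dominated convergence, $E[r(\delta)]\to0$.

Let $T$ be the linear map $E[\dot f]$. For $K\ge2$ and all $\|\Del\|\le K^{-1/4}$, the norm of $F(\Ib+\Del)-F(\Ib)-T(\Del)$ is at most
\begin{equation*}
\bigg(\frac1K\sum_{k=1}^Kr_k(K^{-1/4})+\Big\|\frac1K\sum_{k=1}^K\dot f_k-T\Big\|\bigg)\|\Del\| .
\end{equation*}
The first term in the parentheses is $o_P(1)$ because its mean tends to $0$, and the second is $o_P(1)$ by the law of large numbers. Put $L(\Del)=\Del-T(\Del)$. For any $\Del=O_P(K^{-1/2})$, which may depend on the sample, we obtain
\begin{multline}
\label{lin}
\Ib+\Del-F(\Ib+\Del)\\
=L(\Del)-\big[F(\Ib)-\Ib\big]+o_P(K^{-1/2}).
\end{multline}

The variable $s$ is independent of $\ub$, and $E[\psi(s)-s\psi'(s)]=m(m+1)-c$. So Eq.~\eqref{moments} gives
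\begin{equation*}
T(\Del)=\Big(1-\frac{c}{m(m+1)}\Big)\big(\Del+\Tr(\Del)\Ib\big),
\end{equation*}
and therefore
\begin{equation}
\label{eig}
L(\Ib)=\frac{c-m^2}{m}\Ib,\quad L(\Del)=\frac{c\,\Del}{m(m+1)}\ \text{ if }\Tr\Del=0 .
\end{equation}

\subsection{Trapping the estimator}

The matrix $\Pb=\ub\ub^H-\Ib/m$ has zero trace and zero mean. Define
\begin{equation*}
\Yb=\frac{m(m+1)}{c}\,\psi(s)\,\Pb+\frac{\psi(s)-m}{c-m^2}\,\Ib,
\end{equation*}
and $\overline\Yb=K^{-1}\sum_k\Yb_k$. By Eq.~\eqref{eig}, $L(\Yb)=\psi(s)\ub\ub^H-\Ib$, so $L(\overline\Yb)=F(\Ib)-\Ib$. Moreover $\Yb$ is centered and square integrable, so $\overline\Yb=O_P(K^{-1/2})$.

Fix $\varepsilon>0$ and let $\Vb_\pm=\Ib+\overline\Yb\pm\varepsilon\Ib/\sqrt K$. Eqs.~\eqref{lin} and \eqref{eig} give
\begin{equation*}
\sqrt K\big(\Vb_\pm-F(\Vb_\pm)\big)=\pm\varepsilon\,\frac{c-m^2}{m}\,\Ib+o_P(1).
\end{equation*}
Since $c>m^2$, with probability tending to one we have
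\begin{equation*}
\zero\prec\Vb_-\prec F(\Vb_-)\quad\text{and}\quad F(\Vb_+)\prec\Vb_+ .
\end{equation*}
On this event a fixed point exists: by Eq.~\eqref{order} with $\lambda=1$, the iterates of the continuous map $F$ started at $\Vb_-$ increase and stay below $\Vb_+$. By Eq.~\eqref{compare}, every fixed point satisfies $\Vb_-\prec\widehat\Vb\prec\Vb_+$, that is, $\sqrt K\|\widehat\Vb-\Ib-\overline\Yb\|<\varepsilon$. As $\varepsilon$ is arbitrary,
\begin{equation}
\label{expansion}
\widehat\Vb=\Ib+\overline\Yb+o_P(K^{-1/2}).
\end{equation}

\subsection{Limiting covariance}

Let $\Db=\Ib+\Yb-\nb\nb^H$. By Eq.~\eqref{expansion},
\begin{equation*}
\sqrt K\big(\sigma\widehat\Mb-\widehat\Mb_{SCM}\big)=\frac1{\sqrt K}\sum_{k=1}^K\Ab\Db_k\Ab^H+o_P(1).
\end{equation*}
The summands are independent, identically distributed, centered and square integrable. By the central limit theorem and Slutsky's lemma, the limit is Gaussian with the second moments of $\vect(\Ab\Db\Ab^H)$, which we now compute.

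Since $\nb\nb^H=t_2\Pb+t_2\Ib/m$, one has $\Db=\alpha\Pb+\gamma\Ib$, where
\begin{equation*}
\alpha=\frac{m(m+1)}{c}\psi(s)-t_2,\quad
\gamma=\frac{\psi(s)-m}{c-m^2}-\frac{t_2-m}{m}.
\end{equation*}
Put $\eb=\vect(\Ib)$. Eq.~\eqref{moments} gives
\begin{equation*}
E\big[\vect(\Pb)\vect(\Pb)^H\big]=\frac{\Ib_{m^2}-\eb\eb^H/m}{m(m+1)} .
\end{equation*}
The pair $(\alpha,\gamma)$ is independent of the centered matrix $\Pb$, so the cross terms vanish and the covariance of $\vect(\Db)$ is
\begin{equation}
\label{covD}
\frac{E[\alpha^2]}{m(m+1)}\Big(\Ib_{m^2}-\frac{\eb\eb^H}{m}\Big)+E[\gamma^2]\,\eb\eb^H .
\end{equation}
Expanding the two squares, we find
\begin{align*}
\frac{E[\alpha^2]}{m(m+1)}&=\frac{am(m+1)}{c^2}-\frac{2b}{c}+1=\sigma_1,\\
E[\gamma^2]&=\frac{a-m^2}{(c-m^2)^2}-\frac{2(b-m^2)}{m(c-m^2)}+\frac1m\\
&=\sigma_2+\frac{\sigma_1}{m},
\end{align*}
where the last equality uses $\frac bc-\frac{b-m^2}{c-m^2}=\frac{m^2(c-b)}{c(c-m^2)}$. Thus the matrix \eqref{covD} equals $\sigma_1\Ib_{m^2}+\sigma_2\eb\eb^H$.

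Finally, $\vect(\Ab\Db\Ab^H)=(\Ab^*\otimes\Ab)\vect(\Db)$, with $(\Ab^*\otimes\Ab)(\Ab^*\otimes\Ab)^H=\Mb^T\otimes\Mb$ and $(\Ab^*\otimes\Ab)\eb=\vect(\Mb)$. This gives $\Sig$ in Eq.~\eqref{result}. Every Hermitian matrix $\Ub$ satisfies $\vect(\Ub)^T=\vect(\Ub)^H\Kb$. Hence the pseudo-covariance is $\Sig\Kb$, which is the matrix $\Om$ of Eq.~\eqref{result}. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}
\label{app-2}

By (A1), $0\le\psi(t')-\psi(t)\le\varphi(0)(t'-t)$ for $t\le t'$, so $\psi$ is Lipschitz. The density $g(t)=t^{m-1}e^{-t}/\Gamma(m)$ of $t_2$ satisfies $(tg(t))'=(m-t)g(t)$. An integration by parts conditionally on $\tau$, which is Stein's identity for the Gamma law, gives
\begin{equation*}
E\big[(t_2-m)\psi(\sigma\tau t_2)\big]=E\big[\sigma\tau t_2\,\psi'(\sigma\tau t_2)\big].
\end{equation*}
This is $b-m^2=c-m^2$.

In Student's case, $\nu/(2\tau)$ is a Gamma variable with shape $\nu/2$ and unit scale, independent of $t_2$. Hence $B=t_1/(t_1+\nu/2)$ is Beta distributed with parameters $(m,\nu/2)$, and
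\begin{equation*}
E[B]=\frac m\mu,\qquad E[B^2]=\frac{m(m+1)}{\mu(\mu+1)} .
\end{equation*}
Since $\psi(t_1)=\mu B$ and $t_1\psi'(t_1)=\mu B(1-B)$, we get $\sigma=1$ and $a=b=c=m(m+1)\mu/(\mu+1)>m^2$. Eq.~\eqref{coef} reduces to $\sigma_1=m(m+1)/c-1$ and $\sigma_2=1/(c-m^2)-(m+1)/c$, which are the stated values.

In Huber's case, $t_1=t_2$ and $\psi(t)=\min(t,p^2)/\beta$. The function $t\psi'(t)$ equals $t/\beta$ for $t<p^2$ and $0$ for $t>p^2$. The values of $\sigma$, $a$ and $c$ then follow from $\int_0^{p^2}tg(t)\,dt=mG_{m+1}$ and $\int_0^{p^2}t^2g(t)\,dt=m(m+1)G_{m+2}$. \hfill$\blacksquare$

\end{document}
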